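\documentclass[11pt,tbtags]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\def\P{{\mathbb P}}
\newcommand{\T}{\mathcal T}
\newcommand{\Nor}{\mathcal N}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\title[Which uncertain urn is worth the most?]{Which uncertain urn is worth the most?\\ A sharp bound for mean-reverting versions of Shepp's scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the continuous-time limit of Shepp's balanced urn, Glover found the value function of a stopper who is unsure whether the balls are replaced. We show that his formula, centred at the zero of the drift, bounds the value function of every mean-reverting Brownian bridge with a random pinning point, and we find all cases of equality. For such a process it is optimal to stop at a height of $0.8399\ldots\sqrt{1-t}$ or more above that zero. If its pinning point has mean zero and variance $1-\pi$, it is worth at most $\pi$ times Shepp's value, which is what Glover's scheme earns. We also prove a converse to Glover's theorem: among all priors with mean zero, only his make Shepp's rule optimal from every state. For an even number of draws, the discrete analog of the variance bound holds to within less than one ball.
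\end{abstract}

\maketitle

\section{Introduction}
An urn holds $N$ balls, half of them worth $+1$ and half worth $-1$. A player removes them one at a time, may quit at any moment, and keeps the running total. Shepp \cite{S} showed that for large $N$ this becomes the problem of stopping a Brownian bridge on $[0,1]$. The player should quit when the bridge reaches $\alpha\sqrt{1-t}$, where $\alpha\approx0.83992$, and then expects to receive $v_*\approx0.369$.

Glover \cite{G} considered a player who believes only with probability $\pi$ that the balls are being removed, the alternative being that they are all replaced. Shepp's rule remains optimal, and the value function is
\begin{equation}\label{eqn:glover}
V(t,x)=\bigl(1-\Pi(t,x)\bigr)x+\Pi(t,x)V_1^0(t,x).
\end{equation}
Here $\Pi$ is the posterior probability of sampling without replacement, and $V_1^z$ is the value function of a bridge known to pin at $z$. At the outset the game is worth $\pi v_*$.

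There are many other ways of being unsure about an urn. Its composition may be random, as in \cite{CZLW,Hu}, or it may hold an unknown number of balls beyond the $N$ that can be drawn. The continuous-time model for such schemes is a Brownian bridge whose pinning point has a prior law $\mu$. Normal priors were studied in \cite{Bo1,F}, and trading applications in \cite{LLL}. The closest work to ours is that of Ekstr\"om and Vaicenavicius \cite{EV}, who treat general priors and find that the geometry of the solution is very sensitive to $\mu$. They give a sufficient condition for a single boundary, and they prove that $V\le V_1^r$ if $\mu$ is supported on $(-\infty,r]$. That estimate is unavailable as soon as sampling with replacement is a possibility, because the support is then unbounded.

This note asks where Glover's scheme stands among the others. For example, enlarge the balanced urn by a factor $1/\pi$ and make $N$ draws, certainly without replacement. In the limit the total has variance $1-\pi$, just as in Glover's scheme. Which of the two should the player prefer, and is there a third scheme with this variance that beats both?

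We answer the question for all \emph{reverting} schemes: those in which, at each time $t$, the drift is positive below some level $z(t)$ and negative above it. Let $\Pi(t,x)$ now denote the ratio of the drift to that of a bridge pinning at $z(t)$. Our main result (Theorem \ref{thm:bound}) is that $0<\Pi\le1$ and
\begin{equation}\label{eqn:intro}
V(t,x)\le\bigl(1-\Pi(t,x)\bigr)x+\Pi(t,x)V_1^{z(t)}(t,x).
\end{equation}
Thus \eqref{eqn:glover} is the case of equality in a general inequality. It follows that no reverting scheme justifies waiting beyond $z(t)+\alpha\sqrt{1-t}$. It also follows that a reverting scheme with mean zero and variance $1-\pi$ is worth at most $\pi v_*$, so that none beats Glover's.

Equality holds exactly for priors made of one atom and a standard normal density, weighted separately on the two sides of the atom. For these we obtain an explicit solution, and the symmetric ones are Glover's. For every other reverting prior, stopping is already optimal strictly below $z(t)+\alpha\sqrt{1-t}$. This yields a converse to Glover's theorem in which reversion is not assumed: a prior with mean zero makes Shepp's rule optimal from every state only if it describes sampling with or without replacement.

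The proof shows that a reverting scheme pays like a single Brownian bridge observed through an unknown linear trend. The law of the trend comes from Stein's identity \cite{St} and the zero-bias transformation of Goldstein and Reinert \cite{GR}. Ignorance of the trend can only hurt the player, and in Glover's scheme the trend is known.

Section \ref{sec:connect} describes the schemes, and Section \ref{sec:form} states the problem and derives the representation just mentioned. The bound, its cases of equality and its consequences are in Section \ref{sec:bound}. Section \ref{sec:finite} returns to finite urns.

\section{From exchangeable draws to mixtures of Brownian bridges}\label{sec:connect}

1. In all the schemes above the draws are exchangeable. Given their total, they are therefore a sample without replacement, and Shepp's scaling leads to a mixture of Brownian bridges. We work with this mixture directly; no limit theorem is used below.

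Let $W$ be the coordinate process on $C[0,1]$, let $\P$ be Wiener measure, and let $\P^y$ be the law of the Brownian bridge from $0$ to $y$. Write $\T$ for the set of $[0,1]$-valued stopping times of the right-continuous natural filtration $(\mathcal F_r)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $p_s(u)=s^{-1/2}\varphi(u/\sqrt s)$. For $\tau\in\T$, the density of $\P^y$ with respect to $\P$ on $\mathcal F_\tau\cap\{\tau<1\}$ is $\ell_y(\tau,W_\tau)$, where
\begin{equation}\label{eqn:ell}
\ell_y(r,w):=p_{1-r}(y-w)/\varphi(y).
\end{equation}

\vspace{4pt}

2. A \emph{prior} is a probability measure $\mu$ on $\R$ with a finite first moment. It is \emph{fair} if its mean is zero. The running total $X$ has law $\int\P^y\mu(dy)$. Define the \emph{tilt} $\nu$ and the function $h$ by
\[
\nu(dy):=\frac{\mu(dy)}{\varphi(y)},\qquad h(t,x):=\int p_{1-t}(y-x)\,\nu(dy),\quad 0<t<1.
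\]
By \eqref{eqn:ell}, $X$ is the $h$-transform of Brownian motion (cf.~\cite[Section 2]{EV}). Under its law $\P_{t,x}$ given $X_t=x$, it is a mixture of bridges whose endpoint has law $p_{1-t}(y-x)\nu(dy)/h(t,x)$. In particular,
\begin{equation}\label{eqn:m}
m(t,x):=\E_{t,x}[X_1]=x+(1-t)\frac{h_x(t,x)}{h(t,x)},
\end{equation}
and $h_x/h$ is the drift of $X$. We call $z$ a \emph{break-even level} at time $t$ if $m(t,z)=z$. Since $X_t$ has density $h(t,\cdot)p_t$ and converges to $X_1$, we also have
\begin{equation}\label{eqn:vague}
h(t,x)\,dx\to\nu(dx)\quad\text{vaguely as }t\uparrow1.
\end{equation}

\vspace{4pt}

3. The tilt is \emph{unimodal} if, for some $a\in\R$ and $\kappa\ge0$,
\begin{equation}\label{eqn:unimodal}
\nu(dy)=\kappa\,\delta_a(dy)+f(y)\,dy,
\end{equation}
with $f$ nondecreasing on $(-\infty,a)$ and nonincreasing on $(a,\infty)$. In this case $\mu$ has Gaussian tails, so $h$, $m$ and $\P_{t,x}$ are also defined at $t=0$. The prior is \emph{reverting} if its tilt is unimodal and does not have a monotone density. A fair prior with unimodal tilt is either reverting or equal to $\Nor(0,1)$.

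Glover's prior for the balanced urn,
\[
\mu_\pi:=\pi\delta_0+(1-\pi)\Nor(0,1),
\]
is reverting for $\pi>0$. So is every normal law with variance less than one, and every mixture of the laws $\Nor(0,\sigma^2)$, $0\le\sigma\le1$, other than $\Nor(0,1)$. These mixtures describe a balanced urn of unknown size. Glover's unbalanced priors $\pi\delta_a+(1-\pi)\Nor(a,1)$, with $a\ne0$ and $\pi<1$, are not reverting.

\begin{proposition}\label{prop:even}
A reverting prior has a break-even level at every $t\in[0,1)$. Conversely, a prior is reverting if, for each $t\in(0,1)$, the drift is positive below some level and negative above it.
\end{proposition}

\begin{proof}
Let $\mu$ be reverting. Then $h(t,x)\to f(\pm\infty)$ as $x\to\pm\infty$, and by reflection we may suppose that $f(\infty)\ge f(-\infty)$. For some $a'\in[-\infty,a]$, the signed measure $\nu(dy)-f(\infty)dy$ is nonpositive on $\{y<a'\}$ and nonnegative on $\{y\ge a'\}$. It does not vanish on the second set, since $\nu$ has no monotone density. If $a'=-\infty$, then $h>f(\infty)$ everywhere. Otherwise, as $x\uparrow\infty$, the ratio $p_{1-t}(y-x)/p_{1-t}(a'-x)$ decreases to zero for $y<a'$ and is nondecreasing for $y\ge a'$. Hence $h(t,x)>f(\infty)$ for large $x$. In both cases $h(t,\cdot)$ attains a maximum, and a maximum point is a break-even level.

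For the converse, choose $t_n\uparrow1$ along which the levels converge to some $a\in[-\infty,\infty]$. By \eqref{eqn:vague}, the distributional derivative of $\nu$ is nonnegative on $(-\infty,a)$ and nonpositive on $(a,\infty)$. A monotone density for $\nu$ would make $h(t,\cdot)$ monotone. Thus $a$ is finite and $\mu$ is reverting.
\end{proof}

Theorem \ref{thm:bound} will show that the drift of a reverting prior does have this sign pattern. The definition therefore agrees with the one in the introduction.

\section{Problem formulation and a representation of the payoff}\label{sec:form}

1. We study the value function
\[
V(t,x):=\sup_{t\le\sigma\le1}\E_{t,x}[X_\sigma],
\]
where $\sigma$ runs over the stopping times of $X$. The only result on optimal stopping that we take from the literature is the solution for a known pinning point \cite{S,EW}. Let $\alpha$ be the unique positive root of $(1-\alpha^2)\Phi(\alpha)=\alpha\varphi(\alpha)$, and put
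\[
\Psi(u):=(1-\alpha^2)\frac{\Phi(u)}{\varphi(u)},\qquad G(u):=\bigl(\Psi(u)-u\bigr)1_{\{u<\alpha\}}.
\]
For a bridge that pins at $z$, it is optimal to stop when $X_t\ge z+\alpha\sqrt{1-t}$, and the value is
\begin{equation}\label{eqn:shepp}
V_1^z(t,x)=x+\sqrt{1-t}\;G\Bigl(\frac{x-z}{\sqrt{1-t}}\Bigr).
\end{equation}
In particular $v_*=G(0)$.

\vspace{4pt}

2. The payoff of a rule $\tau\in\T$ is determined by its expected duration
\[
D(y)=D_\tau(y):=\E^y[\tau].
\]

\begin{proposition}\label{prop:D}
The function $D$ is continuously differentiable, and $\E^y[W_\tau]=yD(y)-D'(y)$. For all $\zeta,y\in\R$,
\begin{equation}\label{eqn:J}
J_\zeta(y,\tau):=-D'(y)-\zeta D(y)=\E^y[Z^y_\tau]-\zeta\le G(\zeta),
\end{equation}
where $Z^y_r:=\zeta(1-r)+W_r-yr$. In particular,
\begin{equation}\label{eqn:lip}
|D'|\le v_*\qquad\text{and}\qquad|D'|\le\alpha D.
\end{equation}
\end{proposition}

\begin{proof}
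By \eqref{eqn:ell} we have $1-D(y)=\E[(1-\tau)\ell_y(\tau,W_\tau);\tau<1]$. Moreover,
\[
(1-r)\,\partial_y\ell_y(r,w)=(w-yr)\,\ell_y(r,w).
\]
Writing $w-yr=(w-y)+y(1-r)$ shows that the right side is at most $(1+|y|)/\varphi(y)$ in modulus. By dominated convergence, $D$ is $C^1$ and $-D'(y)=\E^y[W_\tau-y\tau;\tau<1]$. The restriction to $\tau<1$ may be dropped, because $W_1=y$ under $\P^y$. This proves both identities.

Under $\P^y$, the process $Z^y$ is a bridge from $\zeta$ to $0$ with the same filtration as $W$. Hence \eqref{eqn:shepp} gives the inequality in \eqref{eqn:J}. Taking $\zeta=0$ and $\zeta=\alpha$ gives $-D'\le v_*$ and $-D'\le\alpha D$. The reflected rule $\tau(-W)$ has expected duration $D(-y)$, and \eqref{eqn:lip} follows.
\end{proof}

\vspace{4pt}

3. The expression $yD-D'$ is Stein's operator for the normal law \cite{St}. To integrate it against a fair prior $\lambda$ with finite variance, put
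\[
k(y):=\int_{(y,\infty)}u\,\lambda(du)=-\int_{(-\infty,y]}u\,\lambda(du)\ge0,\qquad\Gamma(dy):=\lambda(dy)-k(y)\,dy.
\]
Up to normalisation, $k$ is the zero-bias density of \cite{GR}. Fubini's theorem gives the familiar identity $\int yg(y)\,\lambda(dy)=\int g'(y)k(y)\,dy$, that is,
\begin{equation}\label{eqn:stein}
\int\bigl(yg(y)-g'(y)\bigr)\,\lambda(dy)=-\int g'\,d\Gamma.
\end{equation}
This holds for $g\in C^1$ with $g'$ bounded. If $\lambda$ has Gaussian tails, $g'$ may grow exponentially. The choice $g(y)=y$ shows that $\Gamma(\R)=1-\operatorname{Var}(\lambda)$.

\begin{proposition}\label{prop:Gamma}
If $\lambda$ is fair and its tilt has the unimodal form \eqref{eqn:unimodal}, then $0\le\Gamma\le\lambda$. Moreover, $\Gamma$ is the sum of $\lambda(\{a\})\delta_a$ and an absolutely continuous measure. The latter vanishes if and only if $f$ is constant on each side of $a$. In particular, $\Gamma\ne0$ if $\lambda$ is reverting.
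\end{proposition}

\begin{proof}
Since $u\varphi(u)=-\varphi'(u)$, we may integrate by parts in the first expression for $k$ when $y>a$, and in the second when $y<a$. For almost every $y$ this gives
\begin{equation}\label{eqn:density}
f(y)\varphi(y)-k(y)=\begin{cases}\int_{(y,\infty)}\varphi\,|df|,&y>a,\\[2pt] \int_{(-\infty,y)}\varphi\,|df|,&y<a.\end{cases}
\end{equation}
The first two claims follow, as does the criterion for vanishing. If $\Gamma=0$, then $\kappa=0$ and $f$ is constant on each side of $a$, so the tilt has a monotone density.
\end{proof}

\vspace{4pt}

4. Now let $\mu$ be reverting. Fix $t\in[0,1)$ and a break-even level $z$ at time $t$, and put $s=1-t$. Let $\lambda$ be the law of $(X_1-z)/\sqrt s$ under $\P_{t,z}$. It is fair, and its tilt is proportional to the image of $\nu$ under $y\mapsto(y-z)/\sqrt s$. Hence $\lambda$ is reverting. Let $\Gamma$ be the associated measure, and put $M(\zeta):=\int e^{\zeta y}\lambda(dy)$.

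For a starting point $x=z+\zeta\sqrt s$, use the coordinates
\begin{equation}\label{eqn:W}
W_r=\frac{X_{t+sr}-x}{\sqrt s}+\zeta r,\qquad0\le r\le1.
\end{equation}
The stopping times of $X$ are then the times $t+s\tau$ with $\tau\in\T$.

\begin{proposition}\label{prop:rep}
For every $\zeta\in\R$ and $\tau\in\T$,
\begin{equation}\label{eqn:rep}
\E_{t,x}[X_{t+s\tau}]-x=\frac{\sqrt s}{M(\zeta)}\int J_\zeta(y,\tau)\,e^{\zeta y}\,\Gamma(dy).
\end{equation}
\end{proposition}

\begin{proof}
Under $\P_{t,x}$, the variable $W_1=(X_1-z)/\sqrt s$ has law $e^{\zeta y}\lambda(dy)/M(\zeta)$. Given $W_1=y$, the process $W$ has law $\P^y$. By Proposition \ref{prop:D}, the left side of \eqref{eqn:rep} equals
\[
\sqrt s\;\E_{t,x}[W_\tau-\zeta\tau]=\frac{\sqrt s}{M(\zeta)}\int\bigl((y-\zeta)D(y)-D'(y)\bigr)e^{\zeta y}\,\lambda(dy).
\]
Apply \eqref{eqn:stein} with $g(y)=e^{\zeta y}D(y)$, for which $-g'(y)=e^{\zeta y}J_\zeta(y,\tau)$.
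\end{proof}

By \eqref{eqn:J}, the right side of \eqref{eqn:rep} is a multiple of the expected gain on a bridge $Z$ from $\zeta$ to $0$. The stopper does not see $Z$, but only $Z_r+yr$, where the slope $y$ has law proportional to $e^{\zeta y}\Gamma(dy)$. This is the unknown trend of the introduction.

\section{A bound on the value function and the cases of equality}\label{sec:bound}

1. Revealing the slope to the stopper gives the main result.

\begin{theorem}\label{thm:bound}
Let $\mu$ be reverting. For each $t\in[0,1)$ the break-even level $z(t)$ is unique, and
\[
\Pi(t,x):=\frac{x-m(t,x)}{x-z(t)},
\]
extended by continuity to $x=z(t)$, takes values in $(0,1]$. For all $x\in\R$,
\begin{equation}\label{eqn:bound}
V(t,x)\le\bigl(1-\Pi(t,x)\bigr)x+\Pi(t,x)V_1^{z(t)}(t,x).
\end{equation}
Consequently $V(t,x)>x$ for $x<z(t)$, and $V(t,x)=x$ for $x\ge z(t)+\alpha\sqrt{1-t}$.
\end{theorem}

\begin{proof}
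Take any break-even level $z$ and put $\tau=1$ in \eqref{eqn:rep}. Then $J_\zeta=-\zeta$, so $m(t,x)-x=(z-x)\Pi(t,x)$ with
\begin{equation}\label{eqn:Pi}
\Pi(t,x)=\frac1{M(\zeta)}\int e^{\zeta y}\,\Gamma(dy).
\end{equation}
By Proposition \ref{prop:Gamma} this lies in $(0,1]$. Hence $z$ is unique, and $V(t,x)\ge m(t,x)>x$ for $x<z$. Inserting $J_\zeta\le G(\zeta)$ in \eqref{eqn:rep} gives $V(t,x)-x\le\Pi(t,x)\sqrt s\,G(\zeta)$. By \eqref{eqn:shepp} this is \eqref{eqn:bound}. Finally, $G(\zeta)=0$ for $\zeta\ge\alpha$.
\end{proof}

If $\mu$ is supported on $(-\infty,r]$, then $z(t)\le r$. For reverting priors, \eqref{eqn:bound} therefore strengthens the bound $V\le V_1^r$ of \cite[Proposition 3.1]{EV}.

\vspace{4pt}

2. To find the cases of equality, we show that no rule serves two different slopes well. Define the shortfall
\[
\Delta_\zeta(y,\tau):=G(\zeta)-J_\zeta(y,\tau)\ge0.
\]
At $\zeta=\alpha$ immediate stopping has no shortfall, so there the estimate must be relative to the duration of the rule.

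\begin{proposition}\label{prop:strict}
Let $y_1\ne y_2$ and $\zeta\le\alpha$. There is a constant $c>0$ such that, for all $\tau\in\T$,
\[
\Delta_\zeta(y_1,\tau)+\Delta_\zeta(y_2,\tau)\ge\begin{cases}c,&\zeta<\alpha,\\ c\,D_\tau(0),&\zeta=\alpha.\end{cases}
\]
\end{proposition}

\begin{proof}
Below, $c$ denotes positive constants that do not depend on $\tau$. We have $\Psi(u)=(1-\alpha^2)\int_0^\infty e^{uv-v^2/2}dv$ and $\Psi'=1-\alpha^2+u\Psi$. Thus $\Psi''>0$, $\Psi(\alpha)=\alpha$ and $\Psi'(\alpha)=1$. Put
\[
H(r,u):=\sqrt{1-r}\;\Psi\bigl(u/\sqrt{1-r}\bigr).
\]
On each compact subset of $[0,\frac12]\times\R$ we then have
\begin{equation}\label{eqn:quad}
H(r,u)-u\ge c\bigl(u-\alpha\sqrt{1-r}\bigr)^2.
\end{equation}
Also $H=V_1^0$ on and below Shepp's boundary, and $H>V_1^0$ above it.

Since $\Psi''=\Psi+u\Psi'$, It\^o's formula shows that $H(r,Z_r^y)$ is a positive local martingale under $\P^y$, and hence a supermartingale. It starts from $\zeta+G(\zeta)$. Stop it at $\tau\wedge\frac12$, and on $\{\tau\ge\frac12\}$ bound the conditional mean of $Z^y_\tau$ by $V_1^0(\frac12,Z^y_{1/2})$. This gives
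\[
\Delta_\zeta(y,\tau)\ge\E^y\bigl[H(\tau,Z_\tau^y)-Z_\tau^y;\ \tau<\tfrac12\bigr]+\E^y\bigl[(H-V_1^0)(\tfrac12,Z^y_{1/2});\ \tau\ge\tfrac12\bigr].
\]
Change measure to $\P$ and add the inequalities for $y_1$ and $y_2$. The sum of the shortfalls is at least $\E[\Lambda]$, where
\[
\Lambda:=F(\tau,W_\tau)1_{\{\tau<1/2\}}+F_*(W_{1/2})1_{\{\tau\ge1/2\}}.
\]
Here $F_*$ is continuous, nonnegative, and positive on $[K,\infty)$ for some $K\ge1$, while
\[
F(r,w):=\sum_{i=1}^2\ell_{y_i}(r,w)\bigl(H(r,u_i)-u_i\bigr),\qquad u_i:=\zeta(1-r)+w-y_ir.
\]
The function $F$ is continuous and nonnegative on $[0,\frac12]\times\R$. Since $u_1-u_2=(y_2-y_1)r$, its only zero is $(0,\alpha-\zeta)$.

Suppose that $\zeta<\alpha$. With positive probability, $|W|\le(\alpha-\zeta)/2$ on $[0,\frac14]$, $|W|\le K+1$ on $[\frac14,\frac12]$, and $W_{1/2}\ge K$. On this event $\Lambda\ge c$ by compactness, whatever the value of $\tau$. This proves the first case.

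Suppose that $\zeta=\alpha$. Then $u_i-\alpha\sqrt{1-r}=w+O(r)$, and these two quantities differ by $(y_2-y_1)r$. The sum of their squares is therefore at least $c(r^2+w^2)$. By \eqref{eqn:quad}, $F(r,w)\ge cw^2$ on $[0,\frac14]\times[-1,1]$. Let $\rho:=\frac14\wedge\inf\{r:|W_r|=1\}$, and let $A$ be the event that
\[
|W|\ge\tfrac12\ \text{ on }[\rho,\tfrac14),\qquad|W|\le K+1\ \text{ on }[\rho,\tfrac12],\qquad W_{1/2}\ge K.
\]
The strong Markov property gives $\P(A\,|\,\mathcal F_\rho)\ge c$: it suffices that $W$ stays within $\frac12$ of $W_\rho$ until time $\frac14$, and then moves to $[K,K+1]$ without leaving $[-K-1,K+1]$. On $A\cap\{\tau\ge\rho\}$ we again have $\Lambda\ge c$ by compactness. Hence
\[
\E[\Lambda]\ge c\bigl(\E[W_\tau^2;\tau<\rho]+\P(\tau\ge\rho)\bigr).
\]
The expression in parentheses is at least $\E[W^2_{\tau\wedge\rho}]=\E[\tau\wedge\rho]$, and it is also at least $\P(\tau\ge\rho)$. Finally, $\tau\le\tau\wedge\rho+1_{\{\tau\ge\rho\}}$, where the right side is $\mathcal F_{1/4}$-measurable, and $\ell_0(\frac14,\cdot)\le2$. Therefore $D_\tau(0)\le2\bigl(\E[\tau\wedge\rho]+\P(\tau\ge\rho)\bigr)$, which proves the second case.
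\end{proof}

\begin{theorem}\label{thm:equal}
Let $\mu$ be reverting.

\emph{(i)} Suppose that, for some $a\in\R$, $q>0$ and $A_\pm\ge0$,
\begin{equation}\label{eqn:extremal}
\mu(dy)=q\,\delta_a(dy)+\bigl(A_-1_{\{y<a\}}+A_+1_{\{y>a\}}\bigr)\varphi(y)\,dy.
\end{equation}
Then equality holds in \eqref{eqn:bound} everywhere, with
\[
z(t)=a+\frac{(A_+-A_-)\varphi(a)}{q}\,(1-t),\qquad\Pi(t,x)=\P_{t,x}(X_1=a).
\]
It is optimal to stop as soon as $X_t\ge z(t)+\alpha\sqrt{1-t}$, or at time $1$ if this never happens.

\emph{(ii)} Suppose that $\mu$ is not of the form \eqref{eqn:extremal}, and let $t\in[0,1)$. Then \eqref{eqn:bound} is strict for all $x<z(t)+\alpha\sqrt{1-t}$. Moreover, there is an $\varepsilon>0$, depending on $\mu$ and $t$, such that immediate stopping is the only optimal rule whenever $x\ge z(t)+(\alpha-\varepsilon)\sqrt{1-t}$.
\end{theorem}

\begin{proof}
(i) Differentiation gives
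\[
h_x(t,x)=p_s(x-a)\Bigl(\frac{q(a-x)}{s\,\varphi(a)}+A_+-A_-\Bigr),
\]
which identifies $z(t)$. By Proposition \ref{prop:Gamma}, $\Gamma$ is the atom of $\lambda$ at $y_0=(a-z(t))/\sqrt s$. Hence \eqref{eqn:Pi} identifies $\Pi$, and the integral in \eqref{eqn:rep} involves only $J_\zeta(y_0,\tau)$. This equals $G(\zeta)$ when $\tau$ is Shepp's rule for $Z^{y_0}$. Since $z$ is affine with $z(1)=a$, \eqref{eqn:W} gives $\sqrt s\,Z_r^{y_0}=X_{t+sr}-z(t+sr)$. So this rule is the one stated.

(ii) Now $\Gamma$ has a nonzero absolutely continuous part. Let $Q$ be any probability measure equivalent to $\Gamma$. Then $Q\otimes Q$ charges $\{y_1\ne y_2\}$. The best constant in Proposition \ref{prop:strict} is a measurable function of $(y_1,y_2)$, being an infimum of continuous functions. Integration against $Q\otimes Q$ therefore gives
\begin{equation}\label{eqn:int}
\int\Delta_\zeta(y,\tau)\,Q(dy)\ge c\quad(\zeta<\alpha),\qquad\int\Delta_\alpha(y,\tau)\,Q(dy)\ge c\,D_\tau(0),
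\end{equation}
with positive constants independent of $\tau$. The first inequality, with $Q$ proportional to $e^{\zeta y}\Gamma(dy)$, shows that \eqref{eqn:bound} is strict.

For the second claim, note that $J_\zeta=-\Delta_\alpha+(\alpha-\zeta)D$. By \eqref{eqn:lip},
\[
e^{-\alpha|y|}D(0)\le D(y)\le e^{\alpha|y|}D(0).
\]
In particular, $D$ is positive everywhere unless $\tau$ is immediate stopping. For $0\le\zeta\le\alpha$, use \eqref{eqn:int} with $Q$ proportional to $e^{-\alpha|y|}\Gamma(dy)$ to obtain
\[
\int J_\zeta(y,\tau)e^{\zeta y}\,\Gamma(dy)\le D(0)\Bigl(-c+(\alpha-\zeta)\int e^{2\alpha|y|}\,\Gamma(dy)\Bigr),
\]
where $c>0$ depends on neither $\tau$ nor $\zeta$. The last integral is finite because $\Gamma\le\lambda$. So the expression in large parentheses is negative for $\alpha-\varepsilon\le\zeta\le\alpha$, if $\varepsilon$ is small. For $\zeta>\alpha$ we have $J_\zeta\le(\alpha-\zeta)D$. In both cases \eqref{eqn:rep} is negative whenever $D(0)>0$.
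\end{proof}

\begin{remark}
The case $A_-=A_+$ of part (i) is due to Glover \cite[Sections 4 and 5]{G}. Unequal weights add a linear term to the boundary. For example, let the pinning point be $\min(\xi,a)$ with $\xi$ standard normal. Then the optimal boundary is
\[
a-\frac{\varphi(a)}{1-\Phi(a)}(1-t)+\alpha\sqrt{1-t}.
\]
\end{remark}

\vspace{4pt}

3. We can now answer the question in the title.

\begin{corollary}\label{cor:var}
Let $\mu$ be fair with unimodal tilt. Then $\pi:=1-\operatorname{Var}(\mu)$ lies in $[0,1]$, and
\[
V(0,0)\le\pi v_*.
\]
Equality holds if and only if $\mu$ is $\Nor(0,1)$ or has the form \eqref{eqn:extremal}. If $\mu$ is symmetric, equality holds if and only if $\mu=\mu_\pi$.
\end{corollary}

\begin{proof}
For $\Nor(0,1)$ both sides vanish. Otherwise $\mu$ is reverting, $z(0)=0$, and $\Pi(0,0)=\Gamma(\R)=\pi$. Apply Theorems \ref{thm:bound} and \ref{thm:equal}. A symmetric prior of the form \eqref{eqn:extremal} has $a=0$ and $A_-=A_+$.
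\end{proof}

For $0<\pi<1$, the player thus strictly prefers Glover's scheme to the enlarged urn of the introduction. When $\pi$ is small, schemes with the same variance can differ in value by a large factor, which we determine asymptotically.

\begin{proposition}\label{prop:worst}
Let $\underline v(\pi)$ be the infimum of $V(0,0)$ over fair priors with unimodal tilt and variance $1-\pi$. Then
\[
\underline v(\pi)\sim\frac{\pi}{\sqrt{8\log(1/\pi)}}\qquad\text{as }\pi\downarrow0.
\]
\end{proposition}

\begin{proof}
Put $L=\sqrt{2\log(1/\pi)}$. At the origin, \eqref{eqn:rep} says that a rule earns $-\int D'\,d\Gamma$.

Let $\mu$ be the standard normal law conditioned on $[-R,R]$. By \eqref{eqn:density}, $\Gamma$ is uniform on this interval, with mass $\pi=2R\varphi(R)/(2\Phi(R)-1)$. Every $\pi\in(0,1)$ arises in this way, and $R\sim L$ as $\pi\downarrow0$. Each rule earns $\pi(D(-R)-D(R))/(2R)\le\pi/(2R)$. This proves the upper estimate.

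Now take any admissible $\mu$. By \eqref{eqn:stein} and $\Gamma\ge0$, we have $M'(\theta)\le\theta M(\theta)$ for $\theta\ge0$. The same holds for the reflected prior, so $M(\theta)\le e^{\theta^2/2}$ for all $\theta$. Hence
\[
\Gamma\bigl(|y|>L+\sqrt L\bigr)\le\mu\bigl(|y|>L+\sqrt L\bigr)\le2e^{-(L+\sqrt L)^2/2}=o(\pi),
\]
uniformly in $\mu$. Fix $\delta\in(0,1)$, and consider the rule that stops at time $\delta$ if $W_\delta>\theta\delta$ and at time $1$ otherwise. With $\eta=(1-\delta)/\delta$, it has $-D'(y)=(1-\delta)p_\eta(y-\theta)$. Averaging over $\theta\in[-R,R]$, where $R=L+2\sqrt L$, gives
\[
V(0,0)\ge\frac{1-\delta}{2R}\int\!\!\int_{-R}^Rp_\eta(y-\theta)\,d\theta\,\Gamma(dy)\ge\bigl(1-\delta-o(1)\bigr)\frac{\pi}{2L}.
\]
Since $\delta$ is arbitrary, the lower estimate follows.
\end{proof}

\begin{remark}
For any fair prior with finite variance, Proposition \ref{prop:D} and \eqref{eqn:stein} show that a rule earns $-\int D'\,d\Gamma$, where $\Gamma$ is now a signed measure. Thus \eqref{eqn:lip} gives $V(0,0)\le v_*|\Gamma|(\R)$. The total variation cannot in general be replaced by $\Gamma(\R)$. Indeed, for $\mu=\frac12(\delta_{-1}+\delta_1)$ the measure $\Gamma$ is nonzero with total mass zero. Its convolution with $p_\eta$ is therefore positive somewhere, and one of the rules in the last proof earns a positive amount.
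\end{remark}

\vspace{4pt}

4. Theorem \ref{thm:equal} also shows that the persistence of Shepp's rule, observed in \cite{G}, characterises Glover's scheme among fair ones. Put $b(t)=\alpha\sqrt{1-t}$. Let $\tau_b$ be the first time at which $X\ge b$, with $\tau_b=1$ if there is no such time.

\begin{theorem}\label{thm:converse}
Let $\mu$ be any fair prior. Then $\tau_b$ is optimal from every $(t,x)\in(0,1)\times\R$ if and only if $\mu=\mu_\pi$ for some $\pi\in[0,1]$. If $\mu$ is symmetric, optimality from $(0,0)$ alone already forces $\mu=\mu_\pi$ for some $\pi\in[0,1]$.
\end{theorem}

\begin{proof}
Optimality under $\mu_\pi$ is Glover's theorem. It is contained in Theorem \ref{thm:equal}(i) for $\pi>0$, and it is trivial for $\pi=0$.

For the other direction, put $U(t,x):=\E_{t,x}[X_{\tau_b}]-x$. Under either hypothesis,
\begin{equation}\label{eqn:U}
U(t,x)\ge0\quad\text{for each }t\in(0,1)\text{ and almost every }x<b(t).
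\end{equation}
Under the first this is clear. Under the second, note that $X_t$ has a positive density on $(-\infty,b(t))$ on the event $\{\tau_b>t\}$. If \eqref{eqn:U} failed, we could improve $\tau_b$ by stopping at time $t$ when $\tau_b>t$ and $U(t,X_t)<0$.

We show next that the tilt is unimodal. Let $x<0$ and $s=1-t$. Under $\P_{t,x}$, the difference $X_{\tau_b}-X_1$ is at most $\alpha+|X_1|$, and it vanishes unless the path reaches $0$. By reflection, a bridge of length $s$ from $x$ to $y$ reaches $0$ with probability $p_s(|x|+|y|)/p_s(y-x)$. Using \eqref{eqn:m}, we obtain
\begin{align*}
h(t,x)U(t,x)&\le s\,h_x(t,x)+\int(\alpha+|y|)\,p_s(|x|+|y|)\,\nu(dy)\\
&\le s\,h_x(t,x)+s^{-1/2}e^{-x^2/(2s)}\int(\alpha+|y|)\,\mu(dy).
\end{align*}
By \eqref{eqn:U}, $h_x(t,x)\ge-Cs^{-3/2}e^{-x^2/(2s)}$ for $x<0$, with $C$ depending only on $\mu$. Letting $t\uparrow1$ and using \eqref{eqn:vague} shows that $\nu$ has a nondecreasing density on $(-\infty,0)$.

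It also has a nonincreasing density on $(0,\infty)$. Under the second hypothesis this follows by symmetry. Under the first, $m(t,x)\le V(t,x)=x$ for $x\ge b(t)$. So $h_x\le0$ there, and \eqref{eqn:vague} applies again.

Thus either $\mu=\Nor(0,1)$, or $\mu$ is reverting with $z(0)=0$. In the latter case let $x<\alpha$. The Markov property and \eqref{eqn:U} give
\[
U(0,x)\ge\E_{0,x}[X_{\tau_b\wedge t}]-x\longrightarrow0\qquad\text{as }t\downarrow0.
\]
Hence $\tau_b$, which is positive, is at least as good as immediate stopping for every $x<\alpha$. By Theorem \ref{thm:equal}(ii), $\mu$ has the form \eqref{eqn:extremal}. Its atom must be at $0$, and fairness then gives $A_-=A_+$.
\end{proof}

\section{The case where the urn is finite}\label{sec:finite}

1. In Proposition \ref{prop:D} we changed the pinning point by subtracting a linear function. This cannot be done with $\pm1$ draws. We recolour some of the balls instead, in the spirit of the comparisons of neighbouring urns in \cite{S,Bo2}.

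Let $N=2n$, and let $\epsilon_1,\dots,\epsilon_N$ be exchangeable $\pm1$ variables with partial sums $S_j$. Let $K$ be the number of positive draws, and put
\[
w_k:=\P(K=k),\qquad r_k:=w_k\Big/\binom Nk,\qquad\pi:=1-\frac{\E[S_N^2]}N.
\]
In this section $\P$ and $\E$ refer to the draws. The sequence $(r_k)$ is the discrete tilt, up to a constant factor. Write $v_N$ for the value of the balanced urn sampled without replacement. Glover's mixture with weight $\pi$ has $\E[S_N^2]=(1-\pi)N$. It is worth exactly $\pi v_N$, since every rule earns zero when the balls are replaced.

\begin{theorem}\label{thm:finite}
Suppose that $\E[S_N]=0$ and that $(r_k)$ is unimodal. Then $0\le\pi\le1$, and every stopping time $\tau\le N$ satisfies
\[
\E[S_\tau]\le\Bigl(\pi+\frac{\E|S_N|}N\Bigr)v_N\le\pi v_N+\sqrt{\frac{1-\pi}2}.
\]
\end{theorem}

\begin{proof}
Regard $\tau$ as a rule defined on all sign sequences. It depends only on the first $N-1$ signs. Let $D_k$ be its average over the arrangements with $k$ positive signs in these places. Exchangeability gives
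\[
\E[S_\tau]=\sum_{j=1}^N\E[\epsilon_j;\tau\ge j]=\E[\tau\epsilon_N]=\sum_{k=0}^{N-1}D_kg_k,\qquad g_k:=\binom{N-1}k(r_{k+1}-r_k).
\]
The $g_k$ sum to $\E[\epsilon_N]=0$, and they are first nonnegative and then nonpositive. Hence $\gamma_k:=\sum_{j<k}g_j\ge0$, and summation by parts gives
\begin{equation}\label{eqn:discrete}
\E[S_\tau]=\sum_{k=1}^{N-1}\gamma_k(D_{k-1}-D_k).
\end{equation}
The same summation applied to $\E[S_{N-1}\epsilon_N]=-\pi$ gives $2\sum_k\gamma_k=\pi$. In particular $\pi\ge0$.

Put $e_k=\min(k,N-k)$. Since $\gamma_k$ is the expectation of $\epsilon_N$ on the event that fewer than $k$ earlier draws are positive,
\[
N\gamma_k=\E[S_N;K<k]+kw_k=\E[S_N;K\le k]+(N-k)w_k.
\]
Both expectations are nonpositive because $\E[S_N]=0$. Thus $\gamma_k\le e_kw_k/N$.

We claim that
\begin{equation}\label{eqn:recolour}
D_{k-1}-D_k\le Nv_N/e_k,\qquad1\le k\le N-1.
\end{equation}
Let $k\ge n$, and let $\xi_1,\dots,\xi_N$ be drawn without replacement from the balanced urn. Independently choose a uniform subset $I$ of $\{1,\dots,n\}$ of size $k-n$. For each $i\in I$, record the $i$th negative ball as positive. The recorded sequence $\xi'$ is a uniform arrangement with $k$ positive signs. Given $\xi'$, the altered places form a uniform subset of its positive places. Therefore $\E[\xi_N\,|\,\xi']$ equals $(N-k)/k$ if $\xi_N'=1$, and equals $-1$ otherwise. Given $I$, the time $\tau(\xi')$ is a stopping time of $\xi$, so
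\[
v_N\ge\E[\tau(\xi')\,\xi_N]=\frac kN\cdot\frac{N-k}k\,D_{k-1}-\frac{N-k}N\,D_k.
\]
This is \eqref{eqn:recolour}. For $k<n$, record $n-k$ positive balls as negative in the same way. The two conditional means become $1$ and $-k/(N-k)$, and we obtain $v_N\ge(k/N)(D_{k-1}-D_k)$. The claim follows.

Since $N/e_k=2+|2k-N|/e_k$, combining \eqref{eqn:discrete} and \eqref{eqn:recolour} gives
\[
\E[S_\tau]\le v_N\sum_{k=1}^{N-1}\gamma_k\Bigl(2+\frac{|2k-N|}{e_k}\Bigr)\le v_N\Bigl(\pi+\frac{\E|S_N|}N\Bigr).
\]
Finally, $\E|S_N|\le\sqrt{N(1-\pi)}$. The value $v_N$ is at most the expected maximum of the running total in the balanced urn. By reflection, that expectation is
\[
\sum_{j\ge1}\binom{2n}{n+j}\Big/\binom{2n}n=\frac12\Bigl(4^n\Big/\binom{2n}n-1\Bigr)<\sqrt{N/2},
\]
where we used $\binom{2n}n\ge4^n/(2\sqrt n)$.
\end{proof}

\vspace{4pt}

2. Since $v_N$ is of order $\sqrt N$, the additive term is negligible for fixed $\pi>0$ and large $N$. It cannot be removed altogether. Take $N=4$ and $(r_0,\dots,r_4)=(0,3,2,2,2)/34$. This scheme is fair with a unimodal tilt, and $\pi=3/17$. Stopping at the first positive ball earns $3/17$, whereas $\pi v_4=2/17$. In a finite urn, then, Glover's scheme can be beaten by a fair scheme with unimodal tilt and the same variance, but never by as much as one ball.

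\end{document}
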